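# Asymptotic Equivalence to White Noise for Smooth Hazards under Any Fixed Censoring Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper considers lifetimes whose log-hazard function lies in a Sobolev ball of order $m$ on a bounded study period, and which are observed through a fixed, known censoring mechanism. For $m>1/2$, we prove that the sample is asymptotically equivalent, in Le Cam's sense, to a Gaussian white-noise experiment. The mechanism is arbitrary. It may be right, double, or interval censoring, inspections may be arbitrarily close, the risk set may vanish, and the hazard need not be identifiable. Under right censoring, the equivalence fails for $m\le 1/2$. The result extends to unknown censoring laws with sufficiently smooth, positive densities, and to densities on a $d$-dimensional cube that are bounded away from zero and have smoothness $m>d/2$. As an application, we find the exact asymptotic rate at which subjects observed under one known mechanism can be converted into subjects observed under another. The main tool is a dimension-free transport inequality between Poisson and Gaussian exponential families.

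*Key words and phrases:* Asymptotic equivalence; Interval censoring; Le Cam distance; Reproducing kernel Hilbert space; Right censoring; White noise.

## 1. Introduction

A lifetime is seldom recorded in full. A subject may leave the study early, may be examined only at occasional visits, or may be assessed with an imperfect test. Each scheme has its own likelihood, and nonparametric theory has mostly been developed one scheme at a time.

For right censoring, O'Sullivan (1988) estimated the log-hazard function by penalized likelihood. Hao, Lin, and Zhao (2020), building on Shang and Cheng (2013), proved a functional Bahadur representation for this estimator and derived confidence intervals and likelihood ratio tests. They work in a Sobolev space of order $m>1/2$, and their limit laws need at least $m>(3+\sqrt5)/4$. They leave interval censoring open, naming the choice of an inner product as a main obstacle.

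For interval censoring, Geskus and Groeneboom (1999) treated smooth functionals, and Groeneboom and Ketelaars (2011) studied estimation at a point. Groeneboom (2014) obtained a normal limit for a smoothed likelihood estimator when the inspections are separated, and Wu and Halabi (2026) studied a likelihood ratio test. For general observation schemes, Polyanskiy and Wu (2019) characterized minimax rates for linear functionals. Each of these results concerns a particular procedure or a particular kind of target.

Asymptotic equivalence (Le Cam, 1986) treats all bounded losses at once. Le Cam (1985) gave Gaussian approximations under a dimension restriction. Brown and Low (1996) proved equivalence to white noise for regression, and Nussbaum (1996) proved it for directly observed densities on an interval with Hölder smoothness above $1/2$. That threshold is sharp (Brown and Zhang, 1998). Brown *et al.* (2004) and Ray and Schmidt-Hieber (2018) refined the density result, and Reiß (2008) treated multivariate regression. The generalized linear models of Grama and Nussbaum (1998) include binary responses, such as current status data on a regular design.

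The proofs for densities couple counts in small cells with Gaussian variables, and they use smoothness on the space of observations. After general censoring, that space need not have any useful geometry. To our knowledge, no equivalence theorem has been published for general interval censoring, or for an arbitrary observation scheme.

We prove that, when $m>1/2$, equivalence holds for every fixed, known mechanism. The proof starts from two objects used by Hao, Lin, and Zhao (2020): a reproducing kernel, and the eigenfunctions of the information form relative to a Sobolev norm. Censoring replaces the kernel by its conditional expectation, which is still bounded. We show that this bound suffices to transport the score to a Gaussian vector, one spectral band at a time, at a cost that does not depend on the dimension.

Section 2 describes the model. Section 3 states the transport inequality, and Section 4 gives the equivalence theorem and its sharpness. Section 5 applies the theorem to the comparison of censoring mechanisms, and Section 6 concludes. The proofs are in the Appendix.

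## 2. Preliminaries

### 2.1 Notation and Model

The complete datum $T$ takes values in a standard Borel space $\mathbb T$ and has a density $f\in\mathcal F$ with respect to a probability measure $\pi$. A *mechanism* is any Markov kernel $Q$ from $\mathbb T$ to a standard Borel space $\mathbb O$. It depends on neither $f$ nor the sample size. We observe $O\sim Q(\cdot\mid T)$.

Let $\nu$ be the law of $O$ when $T\sim\pi$. Using a regular conditional distribution, put
$$Ru(o)=E_\pi\{u(T)\mid O=o\}.$$
Then $\|Ru\|_\infty\le\|u\|_\infty$, and $O$ has $\nu$-density $p_f=Rf$.

In the *hazard model*, $\mathbb T=[0,1]\cup\{\infty\}$, where $\infty$ stands for survival beyond the end of the study. We take $\pi$ to be the average of Lebesgue measure and the unit mass at $\infty$. For real $m>0$ and $M>0$, the log-hazard function ranges over
$$\Theta_m=\{g:\ \|g\|_{H^m[0,1]}\le M,\ \|g\|_\infty\le M\}.$$
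With $S_g(t)=\exp(-\int_0^te^g)$, the density is $f_g=2e^gS_g$ on $[0,1]$, and $f_g(\infty)=2S_g(1)$. We write $p_g$ for $p_{f_g}$. Independent right, double, current status, mixed-case, and partly interval censoring within the study period are all mechanisms, with or without misclassification.

*White noise on $L_2(\mu)$ with drift $q$* is the Gaussian process $Z(\varphi)$, $\varphi\in L_2(\mu)$, with mean $\int\varphi q\,d\mu$ and covariance $\int\varphi\varphi'\,d\mu$. We compare three experiments indexed by $f\in\mathcal F$:

- $\mathcal E_n$: $n$ independent copies of $O$;
- $\mathcal P_s$: a Poisson process on $\mathbb O$ with intensity $s\,p_f\,\nu$;
- $\mathcal G_s$: white noise on $L_2(s\nu)$ with drift $2\sqrt{p_f}$.

After rescaling, $\mathcal G_n$ is the observation of
$$dZ=2\sqrt{p_f}\,d\nu+n^{-1/2}dW_\nu .$$

Let $\|\cdot\|_{TV}$ denote the largest difference between the probabilities of an event. For experiments $\mathcal E=(P_f)$ and $\mathcal E'=(P'_f)$, define
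$$\delta(\mathcal E,\mathcal E')=\inf_{\mathsf K}\sup_f\|\mathsf KP_f-P_f'\|_{TV},\qquad \Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\},$$
where $\mathsf K$ runs over Markov kernels. These kernels may depend on $Q$, which is the sense in which $Q$ is known.

If $\Delta\to0$, every procedure in one experiment has a counterpart in the other whose risk differs by $o(1)$. This holds uniformly over $f$ and over all losses with values in $[0,1]$. In particular, it applies to the power of tests and the coverage of confidence sets.

### 2.2 Reproducing Kernel Hilbert Space

Let $\mathcal H\supset\mathcal F$ be a separable Hilbert space of measurable functions on $\mathbb T$, with inner product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$, and unit ball $B$. Write $N$ for covering numbers. We use the following conditions, none of which involves $Q$.

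**(C1)** There is a $c_0>0$ such that $f\ge c_0$ for all $f\in\mathcal F$.

**(C2)** For some $0<\gamma<\infty$, $\log N(\epsilon,\mathcal F,|\cdot|)=O(\epsilon^{-\gamma})$ as $\epsilon\to0$.

**(C3)** $B$ is uniformly bounded and, for some $0<\alpha<2$, $\log N(\epsilon,B,\|\cdot\|_\infty)=O(\epsilon^{-\alpha})$ as $\epsilon\to0$.

**Proposition 1.** *Conditions (C1)–(C3) hold, for a suitable $\mathcal H$, in each of the following cases:*

*(i) $\mathcal F=\{f_g:g\in\Theta_m\}$, with $m>1/2$;*

*(ii) $\mathcal F$ is a set of densities on $[0,1]^d$ that is bounded in $H^m$, with $m>d/2$, and uniformly bounded away from zero;*

*(iii) $T$ has finitely many independent components, each with a density from a family of type (i) or (ii).*

By (C3) and the Riesz theorem, $Ru(o)=\langle u,X(o)\rangle$, with $\sup_o|X(o)|<\infty$. Here $X(o)$ is the conditional expectation of the reproducing kernel at $T$. The operator $\Gamma$ defined by
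$$\langle u,\Gamma u\rangle=\int(Ru)^2\,d\nu$$
therefore has finite trace. Given $s$, let $\Pi_j$, for $j\ge0$, be the orthogonal projection onto the eigenvectors of $s\Gamma$ with eigenvalues in $[2^j,2^{j+1})$. The projection $\Pi=\sum_j\Pi_j$ has finite rank. Finally, put $\mathcal D=\mathcal F-\mathcal F$, and let $\|\cdot\|_2$ and $\|\cdot\|_4$ be the norms of $L_2(s\nu)$ and $L_4(s\nu)$.

## 3. The Transport Inequality

Our main tool is a nonasymptotic statement about exponential families. In it, the $\Pi_j$ may be any orthogonal projections with the stated properties.

**Theorem 1.** *(Transport Inequality). Let $\mu$ be a finite measure on $\mathbb O$, let $v:\mathbb O\to\mathbb R^k$ be measurable, and put $\Sigma=\int vv^\top d\mu$. Let $\Pi_0,\dots,\Pi_J$ be mutually orthogonal projections with sum $I$, and put $D=\sum_j2^j\Pi_j$. Suppose that, for some $\kappa\ge1$,*
$$|v|\le\kappa,\qquad \kappa^{-1}D\preceq\Sigma\preceq\kappa D .$$
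*Let $P_u$ be the law of a Poisson process with intensity $e^{\langle u,v\rangle}\mu$. Let $G_u$ be the law of white noise on $L_2(\mu)$ with drift $\langle u,v\rangle$. Then there are Markov kernels $\mathsf K$ and $\mathsf K'$ such that, for all $|u|\le1$,*
$$\|\mathsf KP_u-G_u\|_{TV}+\|\mathsf K'G_u-P_u\|_{TV}\le C\Big\{\sum_j(1+j)|\Pi_ju|+\Big(\sum_j\|\langle\Pi_ju,v\rangle\|_{L_4(\mu)}\Big)^2\Big\}.$$
*The constant $C$ depends only on $\kappa$.*

**Remark 1.** The constant depends on neither the dimension nor the mass of $\mu$. The bound can also be small when the information $u^\top\Sigma u$ is large. This is essential, because a nonparametric pilot estimate does not in general bring us within a contiguous neighborhood of the truth.

**Remark 2.** The proof integrates a velocity field along an interpolation of measures. This method is used for Wasserstein distances by Otto and Villani (2000), Ledoux, Nourdin, and Peccati (2015), and Bonis (2020). We add two steps. The velocity is built band by band, in decreasing order of information, and its fluctuations are bounded under the exponentially tilted laws.

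## 4. Asymptotic Equivalence

### 4.1 Local Equivalence

For $u\in\mathcal D$, define
$$\eta_s(u)=\|R(u-\Pi u)\|_2+\sum_j(1+j)|\Pi_ju|+\sum_j\|R\Pi_ju\|_4 .$$

**Proposition 2.** *Assume (C1)–(C3). For every $s$ and $f_0\in\mathcal F$, there are kernels from $\mathcal P_s$ to $\mathcal G_s$ and from $\mathcal G_s$ to $\mathcal P_s$ whose total variation errors at each $f\in\mathcal F$ are at most $C\eta_s(f-f_0)$. The constant does not depend on $s$, $f$, or $f_0$.*

The next result supplies a center $f_0$. It does not require $f$ to be identifiable, because $\eta_s$ ignores the null space of $\Gamma$.

**Proposition 3.** *Assume (C1)–(C3). In each of $\mathcal P_s$ and $\mathcal G_s$, there is an estimator $\hat f$, taking finitely many values in $\mathcal F$, such that $\eta_s(f-\hat f)\to0$ in probability as $s\to\infty$, uniformly over $f\in\mathcal F$.*

### 4.2 Global Equivalence

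We can now state the main result.

**Theorem 2.** *(Equivalence). Assume (C1)–(C3). Then, for every mechanism $Q$,*
$$\Delta(\mathcal E_n,\mathcal G_n)\to0\qquad\text{as } n\to\infty.$$

In the hazard model, say that $Q$ *records some failures exactly* if there is a statistic $\tau(O)$ that always equals either $T$ or a dummy symbol, and $P\{\tau(O)=T\mid T=t\}$ is bounded away from zero on some subinterval of $[0,1]$ of positive length. Independent right censoring has this property, unless the censoring time is almost surely zero.

**Theorem 3.** *(Sharp Threshold). Consider the hazard model with parameter set $\Theta_m$.*

*(i) If $m>1/2$, then $\Delta(\mathcal E_n,\mathcal G_n)\to0$ for every mechanism.*

*(ii) If $m\le1/2$, then $\liminf_n\Delta(\mathcal E_n,\mathcal G_n)>0$ for every mechanism that records some failures exactly.*

**Remark 3.** Proposition 1(iii) allows an unknown censoring law. Include the censoring time, or the vector of inspection times, in the complete datum, and let $Q$ be the deterministic censoring map. Suppose the censoring density ranges over a family of type (i) or (ii). Then equivalence holds jointly in that density and $g\in\Theta_m$, $m>1/2$, and the randomizations depend on neither.

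**Remark 4.** Proposition 1(ii) covers multivariate censoring, and deconvolution with any known error distribution. When $d=1$ and there is no censoring, Theorem 2 contains the theorem of Nussbaum (1996). The proof here uses no Hungarian construction.

## 5. Application

Consider the hazard model with $m>1/2$. For a bounded function $a$ on $[0,1]$, the complete-data score and the Fisher information of $O$ are
$$\dot\ell_{g,a}(T)=a(T)I(T\le1)-\int_0^{T\wedge1}ae^g,\qquad V_g(a,a)=E_g\big[E_g\{\dot\ell_{g,a}(T)\mid O\}^2\big].$$
These are the usual formulas for incomplete data.

Under right censoring with observed time $Y$, we have $V_g(a,a)=\int_0^1 a^2(t)e^{g(t)}P(Y\ge t)\,dt$. This is the unpenalized part of the inner product of Hao, Lin, and Zhao (2020). Under independent interval censoring with observed interval $(U_1,U_2]$,
$$V_g(a,a)=E_g\left\{\frac{S_g(U_2)A(U_2)-S_g(U_1)A(U_1)}{S_g(U_1)-S_g(U_2)}\right\}^2,\qquad A(t)=\int_0^tae^g,$$
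where the terms in $U_2$ are zero if $U_2=\infty$. The next two results show that $V_g$ is the appropriate inner product under every mechanism.

**Corollary 1.** *Let $m>1/2$, $g_0\in\Theta_m$, and $r_n=o(n^{-1/4})$. Let $(h_k)$ be a $V_{g_0}$-orthonormal system whose span is $V_{g_0}$-dense in $H^m$. On $\{g\in\Theta_m:\|g-g_0\|_\infty\le r_n\}$, the experiment $\mathcal E_n$ is asymptotically equivalent to observing*
$$y_k=V_{g_0}(g-g_0,h_k)+n^{-1/2}z_k,$$
*where the $z_k$ are independent standard normal variables.*

The second result is global. Let $Q'$ be another mechanism, and mark its quantities with primes. Define
$$\rho=\inf\left\{\frac{V_g(a,a)}{V'_g(a,a)}:\ g\in\Theta_m,\ a\in H^m,\ V'_g(a,a)>0\right\}.$$

**Theorem 4.** *(Conversion Rate). Let $m>1/2$ and $c>0$. If $c<\rho$, then $\delta(\mathcal E_n,\mathcal E'_{\lfloor cn\rfloor})\to0$. If $c>\rho$, then $\liminf_n\delta(\mathcal E_n,\mathcal E'_{\lfloor cn\rfloor})>0$.*

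Thus, without knowledge of the hazard, $n$ subjects followed under $Q$ can be turned into almost $\rho n$ subjects followed under $Q'$. No larger multiple is attainable.

**Remark 5.** For two right-censoring schemes with censoring survival functions $\bar G$ and $\bar G'$, the rate $\rho$ is the essential infimum of $\bar G/\bar G'$ over $\{t\in[0,1]:\bar G'(t)>0\}$.

The rate can also exceed one. Let $Q$ reveal $T$, and let $Q'$ give current status data at a nondegenerate time $U\in(0,1]$. If $e_t$ is the standardized indicator of $\{T\le t\}$, then $V'_g$ is the quadratic form of $E(e_U\otimes e_U)$ on the space of scores. The squared correlation of $e_t$ and $e_{t'}$ is at most $\exp(-e^{-M}|t-t'|)$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\rho\ge\{E\exp(-e^{-M}|U-\tilde U|)\}^{-1/2}>1,$$
where $\tilde U$ is an independent copy of $U$. In this case, one can generate more subjects than were observed.

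## 6. Conclusion

For a log-hazard function in a Sobolev ball of order $m>1/2$ on a bounded study period, inference with bounded loss under any fixed, known mechanism reduces asymptotically to a Gaussian problem. The threshold is the one at which the Sobolev space acquires a reproducing kernel, and it cannot be lowered under right censoring.

The results have several limits. We give no rate of convergence and claim no uniformity over mechanisms. Mechanisms that never record a failure exactly may allow less smoothness. Unknown censoring laws are covered only as in Remark 3, and Theorem 4 leaves the case $c=\rho$ open. Finally, equivalence transfers attainable risks. It does not by itself give the limit law of a specified estimator, such as the smoothing spline.

## Appendix: Proofs

The letter $C$ denotes constants that do not depend on $s$, $n$, $j$, or the parameter. We use three standard facts.

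- Two white noises on $L_2(\mu)$ whose drifts are at distance $\sigma$ have total variation distance $2\Phi(\sigma/2)-1\le\sigma$.
- Poisson processes with intensities $q\mu$ and $q'\mu$ have total variation distance at most $\|\sqrt q-\sqrt{q'}\|_{L_2(\mu)}$.
- By sufficiency, $\mathcal P_{s+s'}$ is equivalent to $\mathcal P_s\otimes\mathcal P_{s'}$, and $\mathcal G_{s+s'}$ is equivalent to $\mathcal G_s\otimes\mathcal G_{s'}$.

### A.1 Proof of Proposition 1

In case (ii), take $\mathcal H=H^{m'}$ with $d/2<m'<m$. Condition (C2) holds with $\gamma=d/(m-m')$, by the entropy bound for Sobolev embeddings (Edmunds and Triebel, 1996, Section 3.3).

In case (i), take $\mathcal H=H^{m'}\oplus\mathbb R$ with $1/2<m'<m$. The space $H^m$ is a Banach algebra on which integration is bounded. Hence the $f_g$ are bounded in $H^m\oplus\mathbb R$, and (C2) follows in the same way.

In case (iii), take the Hilbert tensor product. Products of nets give (C2). Condition (C1) is immediate in all three cases.

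For (C3), note that $\mathbb T$ is always a finite disjoint union of cubes of dimension at most some $d\ge1$, counting points as cubes. By the Sobolev embedding, the reproducing kernel $K_t$ is bounded and satisfies $|K_t-K_{t'}|\le C|t-t'|^\vartheta$ on each cube, for some $\vartheta>0$. Both properties pass to tensor products.

Let $\Pi^*$ project onto the span of the $K_t$ over a grid of mesh $h$. Its rank is at most $Ch^{-d}$, so
$$\log N(\epsilon,\Pi^*B,\|\cdot\|_\infty)\le Ch^{-d}\log(C/\epsilon).$$
The set $\{(I-\Pi^*)K_t\}$ has radius at most $Ch^\vartheta$ and polynomial covering numbers. By Dudley's bound, its Gaussian width is at most $Ch^{\vartheta/2}$. The dual Sudakov inequality bounds the $\epsilon$-entropy of a Hilbert ball, in the seminorm defined by a symmetric set of width $w$, by $Cw^2/\epsilon^2$ (Ledoux and Talagrand, 1991, Section 3.3). Therefore,
$$\log N(\epsilon,(I-\Pi^*)B,\|\cdot\|_\infty)\le Ch^\vartheta\epsilon^{-2}.$$
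Taking $h=\epsilon^{1/d}$ proves (C3). ∎

### A.2 Proof of Theorem 1

In this proof, $C$ depends only on $\kappa$.

*Step 1: interpolation.* For $t\in[0,1]$, let $N_t$ be a Poisson process with intensity $(1-t)\mu$. Let $Z_t\sim N(0,\Omega_t)$ be independent of it, where $\Omega_t=I+t\Sigma$. Put
$$Y_t=\int v\,d\{N_t-(1-t)\mu\}+Z_t .$$
The cumulant generating function of $Y_t$ is
$$\Lambda_t(u)=(1-t)\int\{e^{\langle u,v\rangle}-1-\langle u,v\rangle\}\,d\mu+\tfrac12u^\top\Omega_tu .$$
Differentiating the characteristic function shows that, for smooth, compactly supported $\phi$,
$$\frac{d}{dt}E\phi(Y_t)=-\int E\Big\{\phi(Y_t+v)-\phi(Y_t)-v^\top\nabla\phi(Y_t)-\tfrac12v^\top\nabla^2\phi(Y_t)v\Big\}d\mu. \tag{A.1}$$

*Step 2: the velocity.* For $r\in[0,1]$, put
$$A_{j,r}=\sum_{i>j}\Pi_i+r\Pi_j,\qquad w_{j,r}=A_{j,r}v .$$
Taken in the order $j=J,\dots,0$, the segments $r\mapsto w_{j,r}$ form a path from $0$ to $v$. Hence the expression in braces in (A.1) equals
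$$\sum_j\int_0^1(\Pi_jv)^\top\{\nabla\phi(Y_t+w_{j,r})-\nabla\phi(Y_t)-\nabla^2\phi(Y_t)w_{j,r}\}\,dr .$$
Define
$$l(w,z)=w^\top\Omega_t^{-1}z,\qquad H(w,z)=\exp\{l(w,z)-\tfrac12w^\top\Omega_t^{-1}w\}-1-l(w,z).$$
The Gaussian shift formula and Gaussian integration by parts give
$$E\{\nabla\phi(Y_t+w)-\nabla\phi(Y_t)-\nabla^2\phi(Y_t)w\}=E\{H(w,Z_t)\nabla\phi(Y_t)\}.$$
Thus (A.1) equals $E\{B_t^\top\nabla\phi(Y_t)\}$, where
$$B_t=-\sum_j\int_0^1\!\!\int\Pi_jv\;H(w_{j,r},Z_t)\,d\mu\,dr .$$

Let $b_t(y)=E(B_t\mid Y_t=y)$. Bayes' formula, with the Gaussian density of $Z_t$, gives a jointly measurable version. Because $\Omega_t\succeq I$, we have $\sup_tE|b_t(Y_t)|^2<\infty$. The laws of $Y_t$ are weakly continuous in $t$, and we have shown that they solve the continuity equation with velocity $b_t$.

Under these conditions, the superposition principle (Ambrosio, Gigli, and Savaré, 2008, Theorem 8.2.1) provides a random absolutely continuous curve $\xi_t$. For every $t$, $\xi_t$ has the law of $Y_t$, and almost surely $\dot\xi_t=b_t(\xi_t)$ for almost every $t$. The curve does not depend on $u$.

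*Step 3: likelihood ratios.* Put $L_t=\exp\{\langle u,\xi_t\rangle-\Lambda_t(u)\}$. Let $E_{t,u}$ denote expectation for $(N_t,Z_t)$ after tilting by $\exp\{\langle u,Y_t\rangle-\Lambda_t(u)\}$. Differentiate $L_t$ along the curve and apply the conditional Jensen inequality, noting that the tilt is a function of $Y_t$. This gives
$$E|L_1-L_0|\le\int_0^1E_{t,u}\big|\langle u,B_t\rangle-\partial_t\Lambda_t(u)\big|\,dt. \tag{A.2}$$

Under $E_{t,u}$, we have $Z_t=Z+\Omega_tu$, with $Z\sim N(0,\Omega_t)$. Write $w=w_{j,r}$, $\psi_j=\langle\Pi_ju,v\rangle$, and $a=\langle u,w\rangle=\sum_{i>j}\psi_i+r\psi_j$. Then $|a|\le\kappa$, and
$$H(w,Z_t)=(e^a-1-a)+e^aH(w,Z)+(e^a-1)\,l(w,Z).$$
Since $\partial a/\partial r=\psi_j$, the first term telescopes along the path. Its contribution to $\langle u,B_t\rangle$ is
$$-\int\{e^{\langle u,v\rangle}-1-\langle u,v\rangle-\tfrac12\langle u,v\rangle^2\}\,d\mu=\partial_t\Lambda_t(u).$$
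Consequently, $\langle u,B_t\rangle-\partial_t\Lambda_t(u)=-\sum_j\int_0^1(I_{j,r}+I'_{j,r})\,dr$, where
$$I_{j,r}=\int\psi_je^aH(w,Z)\,d\mu,\qquad I'_{j,r}=\int\psi_j(e^a-1)\,l(w,Z)\,d\mu .$$

*Step 4: second moments.* Fix $j$, $r$, and $t>0$, and put $P(o,o')=w(o)^\top\Omega_t^{-1}w(o')$. Then $|P|\le\kappa^2$. The matrix $A=A_{j,r}$ commutes with $D$, and $0\preceq A\preceq I$. Hence
$$\int ww^\top d\mu=A\Sigma A\preceq\kappa D\preceq\kappa^2\Sigma\preceq\kappa^2t^{-1}\Omega_t. \tag{A.3}$$
Moreover, $\Omega_t\succeq\kappa^{-1}(I+tD)$, and $w$ lies in the range of $\sum_{i\ge j}\Pi_i$. Therefore $P(o,o)\le C/(1+2^jt)$, and (A.3) yields
$$\int P(o,o')^2\,d\mu(o')\le\kappa^2t^{-1}P(o,o)\le\frac{C}{t(1+2^jt)} .$$

The variables $H(w(o),Z)$ have mean zero and covariance $e^P-1-P$, which lies between $0$ and $CP^2$. Using $2|\psi_j(o)\psi_j(o')|\le\psi_j(o)^2+\psi_j(o')^2$, we obtain
$$EI_{j,r}^2\le\frac{C\int\psi_j^2\,d\mu}{t(1+2^jt)}\le\frac{C\,2^j|\Pi_ju|^2}{t(1+2^jt)} .$$
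By (A.3) and the Cauchy–Schwarz inequality,
$$E(I'_{j,r})^2=\Big|\Omega_t^{-1/2}\!\int\psi_j(e^a-1)w\,d\mu\Big|^2\le\frac Ct\int\psi_j^2a^2\,d\mu\le\frac Ct\|\psi_j\|_{L_4(\mu)}^2\Big(\sum_i\|\psi_i\|_{L_4(\mu)}\Big)^2 .$$
Finally,
$$\int_0^1\Big\{\frac{2^j}{t(1+2^jt)}\Big\}^{1/2}dt=\int_0^{2^j}\frac{dx}{\sqrt{x(1+x)}}\le2+j,\qquad\int_0^1t^{-1/2}dt=2 .$$
Substituting into (A.2) shows that $E|L_1-L_0|$ satisfies the bound in the theorem.

*Step 5: the kernels.* The tilted law of $Y_t$ is $E\{L_tI(\xi_t\in\cdot)\}$. The conditional law of $\xi_1$ given $\xi_0$ maps the tilted law of $Y_0$ to $E\{L_0I(\xi_1\in\cdot)\}$. This is within $E|L_1-L_0|$ of the tilted law of $Y_1$. The conditional law of $\xi_0$ given $\xi_1$ works in the other direction.

Now augment either $P_u$ or $G_u$ by an independent $N(u,I)$ observation. This changes the experiment by at most $|u|$ at the parameter $u$, because that observation can be replaced by an $N(0,I)$ variable. In each augmented experiment, a sufficient statistic is the integral of $v$ against the data, compensated by $\mu$ in the Poisson case, plus the extra observation. Its law is the tilted law of $Y_0$ or of $Y_1$, respectively. Composing these kernels proves the theorem, since $|u|\le\sum_j|\Pi_ju|$. ∎

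### A.3 Proof of Proposition 2

Put $u=f-f_0$ and $p_0=p_{f_0}$. We may assume that $\eta_s(u)\le1$, so that $|\Pi u|\le1$. We apply Theorem 1 on the range of $\Pi$, with $\mu=sp_0\nu$, $v=\Pi X/p_0$, and parameter $\Pi u$. Because $c_0\le p_0\le C$, the matrix $\Sigma$ lies between constant multiples of the restriction of $s\Gamma$. The assumptions of the theorem therefore hold with a fixed $\kappa$, and its bound is at most $C\eta_s(u)$.

It remains to compare the exponential families with the actual experiments. Write $p_f/p_0=1+a+a'$, where $a=R\Pi u/p_0$ and $a'=R(u-\Pi u)/p_0$. Both functions are uniformly bounded, so
$$\big|\sqrt{p_f/p_0}-e^{a/2}\big|+\big|2\sqrt{p_f/p_0}-2-a\big|\le C(|a'|+a^2).$$
The right side has $L_2(\mu)$ norm at most $C\eta_s(u)$.

The first term on the left controls the distance between the law in $\mathcal P_s$ and $P_{\Pi u}$. After a unitary change of variable and subtraction of a known drift, $\mathcal G_s$ is white noise on $L_2(\mu)$ with drift $2\sqrt{p_f/p_0}-2$. The second term controls its distance from $G_{\Pi u}$. ∎

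### A.4 Proof of Proposition 3

We use a minimum-distance estimator in the spirit of Yatracos (1985), applied at all scales at once.

A *probe* is a countable family of functions $\varphi_i\in L_2(s\nu)$, with weights $H_i\ge0$ such that $\sum_ie^{-H_i}\le1$. A function $q$ *passes at level* $L\ge1$ if
$$\Big|s\int\varphi_iq\,d\nu\Big|\le L\|\varphi_i\|_2\sqrt{1+H_i}\qquad\text{for all }i.$$
Probes numbered $k=0,1,\dots$ can be merged by adding $k+1$ to the weights of the $k$th. A function that passes the merged probe at level $L$ passes the $k$th at level $L\sqrt{k+2}$.

**Lemma A1.** *Let $\nu'$ be a probability measure. Let $\mathcal B$ be a fixed, uniformly bounded class of measurable functions with $\log N(\epsilon,\mathcal B,\|\cdot\|_\infty)=O(\epsilon^{-\alpha})$, where $0<\alpha<2$. Let $A:L_2(s\nu)\to L_2(s\nu')$ be linear, with norm at most $K$. There is a probe such that, whenever $q$ passes at level $L$ and $b=Aq\in\mathcal B$,*
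$$s\int b^4\,d\nu'\le CL^2\|b\|_{L_\infty(\nu')}^{2-\alpha}.$$
*The constant depends only on $\mathcal B$, $\alpha$, and $K$. For fixed $K$ and $L$, both sides tend to zero as $s\to\infty$, uniformly over such $q$.*

*Proof.* Let $t_0$ bound $\mathcal B$. For each $t=2^{-l}t_0$, $l\ge0$, take a minimal $t/4$-net of $\mathcal B$. For each member $\tilde b$ of this net, put $\chi=\mathrm{sign}(\tilde b)I(|\tilde b|>t/2)$, and include $A^*\chi$ in the probe. Its weight is $l+1$ plus the logarithm of the size of the net, which is at most $Ct^{-\alpha}$.

Choose $\tilde b$ within $t/4$ of $b$, and put $z=s\nu'(|\tilde b|>t/2)$. Then
$$tz/4\le s\int\chi b\,d\nu'\le CL\sqrt z\,t^{-\alpha/2}.$$
Since $|b|>t$ implies $|\tilde b|>t/2$, we get $s\nu'(|b|>t)\le CL^2t^{-2-\alpha}$. By monotonicity, this extends to all $0<t\le t_0$. Integrating against $4t^3\,dt$ up to $\|b\|_{L_\infty(\nu')}$ proves the inequality.

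In particular, $\int b^4d\nu'\le CL^2/s$. The class $\mathcal B$ is relatively compact in $L_\infty(\nu')$. A sequence in $\mathcal B$ that tends to zero in $L_4(\nu')$ therefore also tends to zero in $L_\infty(\nu')$. This proves the last assertion. ∎

**Lemma A2.** *Assume (C1)–(C3), and fix $\theta,\epsilon>0$. There is an $L$ with the following property. Given a probe for each $s$, each of $\mathcal P_{\theta s}$ and $\mathcal G_{\theta s}$ admits an estimator $\hat f$, with finitely many values in $\mathcal F$, such that*
$$\limsup_{s\to\infty}\ \sup_fP_f(p_f-p_{\hat f}\text{ does not pass at level }L)\le\epsilon .$$

*Proof.* Suppose that $\{q_f\}$ is totally bounded in $L_2(s\nu)$. Suppose also that, for all $\varphi$ and $x\ge1$, some statistic $\hat I(\varphi,x)$ satisfies
$$P_f\Big(\Big|\hat I(\varphi,x)-s\int\varphi q_f\,d\nu\Big|>K\|\varphi\|_2\sqrt x\Big)\le2e^{-x}\qquad\text{for all }f. \tag{A.4}$$
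Take a finite subset of $\mathcal F$ that gives a $K$-net of $\{q_f\}$. Let $\hat f$ be its first member for which
$$\Big|\hat I(\varphi_i,H_i+x)-s\int\varphi_iq_{\hat f}\,d\nu\Big|\le2K\|\varphi_i\|_2\sqrt{H_i+x}\qquad\text{for all }i,$$
or a fixed member if there is none. With probability at least $1-2e^{-x}$, none of the events in (A.4) occurs for the pairs $(\varphi_i,H_i+x)$. The net point nearest to $q_f$ then qualifies, and $q_f-q_{\hat f}$ passes at level $3K\sqrt x$.

*The Poisson experiment.* Let $\|\varphi\|_2=1$ and $\bar\varphi=\varphi I(|\varphi|\le x^{-1/2})$. Take $\hat I=\theta^{-1}\int\bar\varphi\,dN$, where $N$ is the observed process. Its bias for $q_f=p_f$ is at most $C\sqrt x$. Since $e^y-1-y\le y^2$ for $|y|\le1$,
$$\log E_f\exp\{\pm\theta\sqrt x(\hat I-E_f\hat I)\}\le Cx .$$
Markov's inequality now gives (A.4).

*The Gaussian experiment.* Split the experiment into two independent halves. The first half satisfies (A.4) with $q_f=\sqrt{p_f}$. The square root is Lipschitz on $[c_0,\infty)$, so the differences $\sqrt{p_f}-\sqrt{p_{f'}}$ form a class to which Lemma A1 applies, with $A$ the identity. We obtain an estimate $p_1=p_{f_1}$ such that $b=\sqrt{p_f}-\sqrt{p_1}$ satisfies $\|b\|_4=o(1)$, uniformly, on an event of probability at least $1-\epsilon/2$. Now,
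$$2\sqrt{p_f}=\sqrt{p_1}+\frac{p_f}{\sqrt{p_1}}-\frac{b^2}{\sqrt{p_1}} .$$
On that event, dropping the last term changes the conditional law of the second half by $o(1)$ in total variation. In the modified model, evaluate the process at $\varphi\sqrt{p_1}$, subtract the known part of its mean, and rescale. This gives (A.4) for $q_f=p_f$, with $K$ independent of $p_1$. The first paragraph, with $x$ large, completes the proof. ∎

*Proof of Proposition 3.* Let $(\gamma_k,e_k)$ be the eigenpairs of $\Gamma$ with $\gamma_k>0$. Then
$$\|R(u-\Pi u)\|_2^2\le\sum_{s\gamma_k<1}\langle u,e_k\rangle^2,\qquad|\Pi_ju|^2\le\sum_{s\gamma_k<2^{j+1}}\langle u,e_k\rangle^2 .$$
For fixed $u$ and $j$, both sums tend to zero as $s\to\infty$. Their square roots are $1$-Lipschitz in $u$, and $\mathcal D$ is totally bounded. Hence
$$\sup_{u\in\mathcal D}\|R(u-\Pi u)\|_2\to0,\qquad\sup_{u\in\mathcal D}|\Pi_ju|\to0\quad\text{for each fixed }j. \tag{A.5}$$

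For each $j$, we use two probes.

- Put $\epsilon_j=2^{-j/(2+\gamma)}$. The first probe consists of the functions $R\Pi_jz$, where $z$ runs over a minimal $\epsilon_j$-net of $\mathcal D$ in $\mathcal H$. The weights equal the logarithm of the size of the net, which is at most $C\epsilon_j^{-\gamma}$.
- The second probe comes from Lemma A1. Here $A$ is the orthogonal projection of $L_2(s\nu)$ onto $R\Pi_j\mathcal H$, and $\mathcal B$ is the image under $R$ of a centered ball containing $\mathcal D$. Since $\Pi_j$ commutes with $\Gamma$, we have $ARu=R\Pi_ju\in\mathcal B$ for $u\in\mathcal D$.

Merge these probes in order of $j$, and apply Lemma A2 with $\theta=1$. Put $u=f-\hat f$. Outside an event of probability at most $\epsilon+o(1)$, the function $Ru$ passes both probes of index $j$ at level $L_j=L\sqrt{2j+3}$.

Choose $z$ in the net with $|u-z|\le\epsilon_j$. We have
$$\|R\Pi_jz\|_2^2=s\int R\Pi_jz\,Ru\,d\nu+s\int R\Pi_jz\,R\Pi_j(z-u)\,d\nu .$$
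The first probe therefore gives
$$2^{j/2}|\Pi_jz|\le\|R\Pi_jz\|_2\le CL_j\epsilon_j^{-\gamma/2}+2^{(j+1)/2}\epsilon_j .$$
Note that $2^{-j/2}\epsilon_j^{-\gamma/2}=\epsilon_j$. Using also the second probe and $\|R\Pi_ju\|_\infty\le C|\Pi_ju|$, we obtain
$$|\Pi_ju|\le CL_j\epsilon_j,\qquad\|R\Pi_ju\|_4^4\le CL_j^2|\Pi_ju|^{2-\alpha}.$$

The terms of both series in $\eta_s(u)$ are thus bounded by a summable sequence that does not depend on $s$ or $u$. By (A.5) and the last display, each term tends to zero uniformly. Dominated convergence gives $\eta_s(u)\to0$, uniformly on the event under consideration. Letting $\epsilon$ decrease to zero sufficiently slowly with $s$ proves the proposition. ∎

### A.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We use the sample-splitting argument of Nussbaum (1996). Put $s=n/2$. In $\mathcal P_s\otimes\mathcal P_s$, keep the first factor and compute $\hat f$ from it by Proposition 3. Apply the kernel of Proposition 2, centered at $\hat f$, to the second factor. The result differs from $\mathcal P_s\otimes\mathcal G_s$ by at most
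$$\sup_fE_f\min\{1,C\eta_s(f-\hat f)\}=o(1).$$
The reverse kernel has the same bound. Next, keep the Gaussian factor, compute $\hat f$ from it, and convert the Poisson factor. This shows that $\Delta(\mathcal P_s\otimes\mathcal G_s,\mathcal G_s\otimes\mathcal G_s)\to0$. Hence $\Delta(\mathcal P_n,\mathcal G_n)\to0$.

It remains to compare $\mathcal E_n$ with $\mathcal P_n$, for which we follow an argument of Le Cam; see Low and Zhou (2007). For $u\in\mathcal D$, the function $R(u-\Pi u)$ is uniformly bounded, so $\|Ru\|_4\le\eta_s(u)+C\eta_s(u)^{1/2}$.

Fix $x>0$, and put $r=\lceil x\sqrt n\rceil$. From $n-r$ observations we can generate $\mathcal P_{n/2}$, with error $o(1)$. Proposition 3 and the Cauchy–Schwarz inequality then give an estimator such that
$$\sqrt n\int(\sqrt{p_f}-\sqrt{p_{\hat f}})^2\,d\nu\le C\Big\{n\int(p_f-p_{\hat f})^4\,d\nu\Big\}^{1/2}\to0$$
in probability, uniformly in $f$. Append $2r$ independent draws from $p_{\hat f}$ to the sample. The Hellinger bound for product measures shows that $\delta(\mathcal E_{n-r},\mathcal E_{n+r})\to0$.

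A Poisson sample size with mean $n$ lies outside $[n-r,n+r]$ with probability at most $x^{-2}$. Up to this error, $\mathcal E_{n+r}$ yields $\mathcal P_n$, and $\mathcal P_n$ yields $\mathcal E_{n-r}$. Thus $\limsup_n\Delta(\mathcal E_n,\mathcal P_n)\le x^{-2}$, and $x$ is arbitrary. ∎

*Proof of Theorem 3.* Part (i) follows from Proposition 1 and Theorem 2.

For part (ii), let $t_0$ be an interior point of the subinterval on which failures are recorded. Put $g_n(t)=\psi\{n(t-t_0)\}$, where $\psi\ge0$ is smooth, compactly supported, and nonzero. By scaling, $\|g_n\|_{H^{1/2}}\le C\|\psi\|_{H^{1/2}(\mathbb R)}$. After multiplying $\psi$ by a small constant, we have $g_n\in\Theta_m$ for all $n$.

Let $f_0$ and $p_0$ correspond to $g=0$, and put $b=\int(e^\psi-1)$. Then $f_{g_n}\ge e^{-b/n}f_0$. Hence the law of the sample under $g_n$ is at least $e^{-b}$ times its law under $0$. Every randomization preserves this inequality.

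On a set of length of order $1/n$ near $t_0$, the ratio $f_{g_n}/f_0$ exceeds a constant greater than one. Applying the data-processing inequality to $\tau(O)$ gives, for some $\sigma>0$ and all large $n$,
$$4n\int(\sqrt{p_{g_n}}-\sqrt{p_0})^2\,d\nu\ge\sigma^2 .$$
For each $x$, the experiment $\mathcal G_n$ therefore has an event with probability $\Phi(-x)$ under $0$ and at most $\Phi(-x-\sigma)$ under $g_n$. It follows that
$$2\delta(\mathcal E_n,\mathcal G_n)\ge e^{-b}\Phi(-x)-\Phi(-x-\sigma).$$
The right side is positive for a sufficiently large fixed $x$. ∎

### A.6 Proofs of Corollary 1 and Theorem 4

Uniformly over bounded sets of $g$ and $a$, we have $f_{g+a}=f_g(1+\dot\ell_{g,a})+O(\|a\|_\infty^2)$. Applying $R$ and taking square roots gives
$$2\sqrt{p_{g+a}}=2\sqrt{p_g}+\sqrt{p_g}\,E_g(\dot\ell_{g,a}\mid O)+O(\|a\|_\infty^2). \tag{A.6}$$

*Proof of Corollary 1.* By Theorem 3, we may work in $\mathcal G_n$. With $a=g-g_0$, the remainder in (A.6) at $g_0$ has $L_2(n\nu)$ norm $O(\sqrt n\,r_n^2)=o(1)$. Drop it, and subtract the known drift. The coordinates along the orthonormal functions $\sqrt{p_{g_0}}E_{g_0}(\dot\ell_{g_0,h_k}\mid O)$ are then sufficient, and after rescaling they have the stated law. ∎

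*Proof of Theorem 4.* By Theorem 3, it suffices to compare $\mathcal G_n$ with $\mathcal G'_{\lfloor cn\rfloor}$.

*The case $c<\rho$.* Choose $c_1\in(c,\rho)$. Let $u$ belong to the linear span of $\mathcal D$, and put $b=u/f_g$. This function is bounded and has mean zero under $g$. The function $\bar b(t)=E_g\{b(T)\mid T>t\}$ satisfies $\bar b(0)=0$, $\bar b(1)=b(\infty)$, and $d\bar b/dt=-e^g(b-\bar b)$. Hence $b=\dot\ell_{g,a}$ with $a=b-\bar b$, as in Efron and Johnstone (1990).

The forms $V_g$ and $V'_g$ are continuous on $L_2[0,1]$, so $V_g(a,a)\ge c_1V'_g(a,a)$ for this $a$. Since $E_g(b\mid O)=Ru/p_g$, this means that
$$c_1\int\frac{(R'u)^2}{p'_g}\,d\nu'\le\int\frac{(Ru)^2}{p_g}\,d\nu\qquad\text{for all }g\in\Theta_m. \tag{A.7}$$
In particular, $Ru\mapsto R'u$ extends to a linear map $A:L_2(n\nu)\to L_2(n\nu')$ whose norm is bounded uniformly in $n$.

Choose $\theta>0$ with $(1-\theta)c_1\ge c$, and split $\mathcal G_n$ into $\mathcal G_{\theta n}\otimes\mathcal G_{(1-\theta)n}$. Merge the two probes of Lemma A1 that correspond to the identity with $\mathcal B=R\mathcal D$, and to $A$ with $\mathcal B=R'\mathcal D$. Apply Lemma A2 to the first factor. With probability at least $1-\epsilon-o(1)$, the error $u=f-\hat f$ satisfies
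$$n\int(Ru)^4\,d\nu+n\int(R'u)^4\,d\nu'=o(1).$$

Condition on $\hat f$, and work on this event. Up to known terms and errors of norm $o(1)$, the second factor has drift $Ru/\sqrt{p_{\hat f}}$, and the target experiment has drift $R'u/\sqrt{p'_{\hat f}}$. By (A.7), a linear contraction
$$\Xi:L_2\{(1-\theta)n\nu\}\to L_2(\lfloor cn\rfloor\nu'),$$
depending on $\hat f$ but not on $f$, maps the first drift to the second.

If $Z$ is white noise with drift $q$, and $W'$ is independent white noise with zero drift, then
$$\varphi\mapsto Z(\Xi^*\varphi)+W'\{(I-\Xi\Xi^*)^{1/2}\varphi\}$$
is white noise with drift $\Xi q$. Thus $\limsup_n\delta(\mathcal G_n,\mathcal G'_{\lfloor cn\rfloor})\le\epsilon$, for every $\epsilon>0$.

*The case $c>\rho$.* Choose $g\in\Theta_m$ and $a\in H^m$ with $V_g(a,a)<cV'_g(a,a)$. Both sides are continuous in $g$ for the supremum norm. After shrinking $g$ slightly, we may therefore assume that $g+n^{-1/2}a\in\Theta_m$ for large $n$. By (A.6), the total variation distances between the laws at $g$ and $g+n^{-1/2}a$ in the two Gaussian experiments converge to
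$$2\Phi\{V_g(a,a)^{1/2}/2\}-1\qquad\text{and}\qquad2\Phi[\{cV'_g(a,a)\}^{1/2}/2]-1 .$$
The second limit is strictly larger. A randomization cannot increase total variation, so the lower limit of the deficiency is at least half of the difference. ∎
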